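\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{thrm}{Theorem}
\newtheorem{cor}[thrm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{ex}{Example}
\def\bbR{\mathbb{R}}
\def\bbC{\mathbb{C}}
\def\bbZ{\mathbb{Z}}
\def\class{\mathfrak{A}}
\def\eps{\varepsilon}
\def\proof{\noindent\textsc{Proof.\ }}
\def\qed{\hfill$\square$\medskip}

\begin{document}

\title{\Large\textbf{Best Possible Quasi-Controllability of Stable
Discrete Systems and Sharp Estimates of Overshooting}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{\centering\normalsize ABSTRACT}
The overshooting measure $\chi$ of a stable family of matrices is at
most the reciprocal of its quasi-controllability measure $\sigma_p$.
We determine how large $\sigma_p$ can be in the Euclidean norm. For
stable families of a fixed number $M\ge2$ of $N\times N$ matrices, its
supremum tends to $s=\sqrt{1-M^{-2\tau}}$ as $N\to\infty$ and
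$p/N\to\tau>0$. For two matrices and $p=N-1$ the limit is $\sqrt3/2$.
The extremal families are orthogonal, and they steer every direction
to every other at asymptotically the rate allowed by Shannon's
rate--distortion bound. For families with a common quadratic Lyapunov
function the asymptotically exact relation between the two measures is
shown to be $\chi\le\min\{1/\sigma_p,\,s^2/\sigma_p^2\}$.

\section*{\centering\normalsize INTRODUCTION}
A system which switches among several linear modes may be stable and
still have large transients. Kozyakin, Kuznetsov and Pokrovskii
\cite{KKP,KKP2} bounded these transients by a quantity which involves
only short products of the modes. If a family of $N\times N$ matrices
is stable and has no common invariant subspace, then no trajectory
grows by a factor larger than $1/\sigma_p$, where $\sigma_p$ is the
quasi-controllability measure formed from products of length at most
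$p$, $p\ge N-1$. In \cite{Koz} the same measure was used to estimate the
accuracy of the Gelfand formula for the joint spectral radius. The
explicit lower bounds for $\sigma_N$ in these papers have the form
$\alpha\beta^{N-1}$, and it is not clear from them whether the method
can remain accurate in high dimension.

To see the difficulty, take the cyclic shift $S$ of the coordinates,
the change $D$ of sign of the first coordinate, and the family
$\{S,SD\}$. It has no invariant subspace, and it has no overshooting in
the Euclidean norm. But the orbit of a coordinate vector has the
cross-polytope as its convex hull. Hence $\sigma_p\le N^{-1/2}$ for
every $p$, and the a priori bound is too large by a factor of at least
$\sqrt N$.

This suggests two questions. How well quasi-controllable can a stable
system with a given number of modes be? And which pairs of values of
the two measures actually occur?

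The main result answers the first question in high dimension:
\emph{in the Euclidean norm, the largest $p$-measure of
quasi-controllability of a stable family of $M\ge2$ matrices is
$\sqrt{1-M^{-2p/N}}+o(1)$ as $N\to\infty$ with $p$ proportional to $N$,
and it is approached by orthogonal matrices.} Here $M^{-2p/N}$ is
Shannon's distortion--rate function of a Gaussian source \cite{Sh} at
the rate $(p/N)\log_2M$. Thus a single pair of rotations can turn
\emph{every} initial vector into an asymptotically optimal code for
the sphere. The second question is answered, in the same limit, for
families with a common quadratic Lyapunov function. The bound
$1/\sigma_p$ is exact up to a certain threshold, and beyond it a
smaller bound is exact.

The closest earlier results concern generators of compact groups.
Harrow, Recht and Chuang \cite{HRC} showed that a spectral gap gives
approximation by words of optimal length up to a constant factor.
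Anshu, Balasubramanian, Haferkamp, Harrow and Tan \cite{ABHHT} recently
found generating sets of $SU(d)$ whose size and gap are bounded
uniformly in $d$. Together these give, for even $N$, families of
bounded size with $1-\sigma_p^2\le Ce^{-cp/N}$ for some constants
$C,c>0$. The exact constant does not follow from a gap estimate. Even
for the Ramanujan generators of \cite{LPS,PS,EP}, such an estimate
gives optimal length only for almost all targets, and twice that length
for all targets; in $PU(2)$ some targets really need $4/3$ of it
\cite{PS}. Below, the theorem of \cite{ABHHT} is taken as a starting
point, and the loss is reduced to a factor $1+\eps$ for all initial
states and all targets on a sphere of large dimension, with as few as
two generators. The proof borrows random tree codes from source coding
\cite{Jel}, and the use of a shift and commutators from the theory of
embeddings into two-generator groups \cite{NN}.

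\section*{\centering\normalsize
QUASI-CONTROLLABILITY OF STABLE FAMILIES}
This section recalls the two measures and gives upper bounds for them.
Throughout the paper $M,N\ge2$ and the norm $|\cdot|$ is Euclidean.

\subsection*{\normalsize Definitions and basic properties}
Let $\class$ be a family of at most $M$ real $N\times N$ matrices. A
product of matrices from $\class$ is called a \emph{word}. Denote by
$\class_p$ the set of words of length at most $p$, including $I$; it
has fewer than $2M^p$ elements. The \emph{$p$-measure of
quasi-controllability} $\sigma_p(\class)$ is the largest $t$ such that,
for each unit vector $x$, the convex hull of $\{\pm Lx:L\in\class_p\}$
contains the ball of radius $t$ centered at $0$. In terms of support
functions,
$$
\sigma_p(\class)=\min_{|x|=|y|=1}\ \max_{L\in\class_p}
|\langle Lx,y\rangle|.
$$
The family is called \emph{stable} (Lyapunov absolutely stable in
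\cite{KKP}) if its \emph{overshooting measure}
$\chi(\class)=\sup\|L\|$, taken over all words, is finite. It is
\emph{quadratically stable} if $\|WAW^{-1}\|\le1$ for all $A\in\class$
and some symmetric positive definite $W$.

For a stable family, $\nu(x)=\sup_L|Lx|$ is a norm with
$\nu(Lx)\le\nu(x)$. Let $x_*$ minimize $\nu$ on the unit sphere. Then
$\nu(x_*)|Lx_*|\le\nu(Lx_*)\le\nu(x_*)$, so that
\begin{equation}\label{xstar}
|Lx_*|\le1\qquad\text{for every word }L.
\end{equation}
Therefore $\nu(x_*)=1$, and $\nu\le1$ on the ball of radius $\sigma_p$.
This is the estimate of \cite{KKP}, valid for every $p\ge1$:
\begin{equation}\label{kkp}
\chi(\class)\,\sigma_p(\class)\le1 .
\end{equation}

Let $\mu$ be the uniform probability measure on the unit sphere of
$\bbR^n$. For a unit vector $y$ and $0<\rho\le1$, the cap
$C(y,\rho)=\{z:\langle z,y\rangle\ge\sqrt{1-\rho^2}\}$ satisfies
\begin{equation}\label{cap}
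\rho^{n-1}/(2n)\le\mu(C(y,\rho))\le\rho^{n-1}/2 .
\end{equation}
Indeed, its area is $\rho^{n-1}\int(1-\rho^2|u|^2)^{-1/2}du$ over the
unit ball of $\bbR^{n-1}$. The integral lies between the volume
$v_{n-1}$ of that ball and the area of a hemisphere, and the sphere has
area $nv_n\le2nv_{n-1}$. In particular, for $0<\delta\le1$,
\begin{equation}\label{ball}
\mu\{z:|z-y|\le\delta\}\ge\mu(C(y,\delta/2))\ge(\delta/4)^n .
\end{equation}

\subsection*{\normalsize Upper bounds}
\begin{thrm}\label{upper}
Let $\class$ be a stable family of at most $M$ matrices and $p\ge1$.
Then
\begin{equation}\label{up1}
\sigma_p^2(\class)\le1-(2M^p)^{-2/(N-1)} .
\end{equation}
If $\class$ is quadratically stable, then also
\begin{equation}\label{up2}
\chi(\class)\,\sigma_p^2(\class)\le1-(4M^p)^{-2/(N-1)} .
\end{equation}
\end{thrm}

\proof
Given fewer than $Q$ vectors $v$ in the unit ball, there is a unit
vector $\theta$ such that $\langle v,\theta\rangle^2\le1-Q^{-2/(N-1)}$
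for all of them: by (\ref{cap}), each $v$ excludes a set of measure at
most $1/Q$. Applied to the vectors $Lx_*$, $L\in\class_p$, from
(\ref{xstar}), this gives (\ref{up1}).

Now let $t_-$ and $t_+$ be the extreme eigenvalues of $W$, with unit
eigenvectors $x$ and $y$ respectively. Clearly $\chi\le t_+/t_-$. The
vectors $t_-^{-1}WLx$ and $t_+W^{-1}L^Ty$, $L\in\class_p$, lie in the
unit ball, and there are fewer than $4M^p$ of them. Choose $\theta$ as
above, and denote the right side of (\ref{up2}) by $r^2$. Then
\begin{align*}
\sigma_p|W\theta|&\le\max_L|\langle Lx,W\theta\rangle|\le rt_-,\\
\sigma_p|W^{-1}\theta|&\le\max_L|\langle LW^{-1}\theta,y\rangle|
\le r/t_+ .
\end{align*}
Multiply these inequalities and use $|W\theta|\,|W^{-1}\theta|\ge1$.
\qed

\section*{\centering\normalsize EXTREMAL FAMILIES AND THE PEAK EFFECT}
The main results are collected here. They show that both bounds of
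Theorem~\ref{upper} are asymptotically exact, although those bounds
take no account of the fact that the matrices $L$ are products of only
$M$ generators.

\subsection*{\normalsize Attainable values of the measure}
\begin{thrm}\label{main}
Let $M\ge2$ and $0<\eps<1$. For every sufficiently large $N$ there is a
family $\class$ of at most $M$ orthogonal $N\times N$ matrices such that
$$
\sqrt{1-\sigma_p^2(\class)}\le(1+\eps)\,M^{-(1-\eps)p/N}
\qquad\text{for all }p\ge1 .
$$
\end{thrm}

Denote by $\sigma^*(M,N,p)$ the supremum of $\sigma_p$ over all stable
families of at most $M$ matrices. Theorems \ref{upper} and \ref{main}
immediately give the following.

\begin{cor}\label{limit}
Let $M$ be fixed and $N\to\infty$. If $p/N\to\tau\in(0,\infty)$, then
$\sigma^*(M,N,p)\to\sqrt{1-M^{-2\tau}}$. In particular,
$\sigma^*(2,N,N-1)\to\sqrt3/2$. Moreover, uniformly in $p\ge N-1$,
$$
-\log_M\bigl(1-\sigma^*(M,N,p)^2\bigr)=(2+o(1))\,p/N .
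$$
\end{cor}

We shall prove a more detailed assertion, which is also needed for the
study of overshooting. It says in addition that the part of a vector
lying in a certain subspace $E$ can be steered almost without loss.
The orthogonal projection of $x$ to $E$ is denoted by $x_E$.

\begin{thrm}\label{steer}
Let $M\ge2$ and $0<\eps<1$. For every sufficiently large $N$ there are
a family of at most $M$ orthogonal $N\times N$ matrices and a subspace
$E$, $\dim E\ge2$, with the following property. Let $x,y$ be unit
vectors, $0\le\alpha\le|x_E|$, $0\le\beta\le|y_E|$ and $0<\rho\le1$.
Then there are unit vectors $x',y'$ within distance $\eps\rho$ of $x,y$
respectively, and a word $L$ of length at most
$$
(1+\eps)N\log_M(1/\rho)+\eps N ,
$$
such that
\begin{equation}\label{corr}
\langle Lx',y'\rangle\ge\alpha\beta+
\sqrt{(1-\rho^2)(1-\alpha^2)(1-\beta^2)} .
\end{equation}
\end{thrm}

The proof occupies the next subsection. To deduce Theorem~\ref{main},
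take $\alpha=\beta=0$ and, for $p\ge\eps N$,
\begin{equation}\label{rho}
\rho=M^{-(p/N-\eps)/(1+\eps)} .
\end{equation}
For unit vectors, $\sqrt{1-\langle u,v\rangle^2}$ is the distance from
either one to the line through the other, so it is $1$-Lipschitz in
each. Hence
$\sqrt{1-\sigma_p^2}\le(1+2\eps)\rho\le(1+2\eps)M^{\eps}M^{-(1-\eps)p/N}$.
For $p<\eps N$ the last expression exceeds $1$. It remains to decrease
$\eps$.

\subsection*{\normalsize Proof of Theorem \ref{steer}}
The following result of \cite[Corollary 2.18]{ABHHT} will be used.
\emph{There are constants $k_0$ and $\lambda_0<1$ such that for every
$d\ge2$ there is a list $\Sigma_d$ of at most $k_0$ elements of $SU(d)$
whose average has norm at most $\lambda_0$ in every finite-dimensional
unitary representation of $SU(d)$ without nonzero invariant vectors.}
By the Peter--Weyl theorem, the same bound holds on the $L^2$ functions
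of mean zero on $SU(d)$ and on the unit sphere of $\bbC^d$. Complex
spaces are regarded as real ones when inner products are taken.

Three auxiliary assertions are needed. The first is the argument of
\cite{HRC}.

\begin{lem}\label{coarse}
Let $0<\delta\le1$.
{\rm(a)} Any unit vector of $\bbC^d$ can be brought within $\delta$ of
any other by a product of at most $C_0d\log_2(2/\delta)$ elements of
$\Sigma_d$, where $C_0$ is an absolute constant.
{\rm(b)} Any element of $SU(d)$ is within $\delta$, in operator norm, of
a product of at most $C(d)\log_2(2/\delta)$ elements of $\Sigma_d$.
\end{lem}

\proof
Let $X,Y$ be the balls of radius $\delta/2$ about the two vectors. By
(\ref{ball}), their common measure $\eta$ is at least
$(\delta/8)^{2d}$. For a random product $g$ of $t$ factors, the mean of
$\mu(gX\cap Y)$ is at least $\eta^2-\lambda_0^t\eta$. This is positive
when $\lambda_0^t<\eta$, which proves (a). For (b) argue in the same way
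on the group, with balls about $I$ and about the given element.
\qed

The second assertion removes the constant factor from part (a), at the
price of many generators. The idea is to steer many vectors at once by
the same random tree code, so that the cost of describing the code is
shared among them.

\begin{lem}\label{tree}
Let $0<\eps<1$ and $B\ge1$. There are a number $k$ and, for each
$b\ge1$, a number $T_0$ with the following property. For every $d\ge2$
there is a set $\mathcal G\subset SU(d)^b$ of at most $k^22^b$ elements
such that, if $T\ge T_0$ and closed subsets $X_j,Y_j$ of the unit
sphere of $\bbC^d$ satisfy
$$
\mu(X_j)\ge2^{-BT},\qquad\mu(Y_j)\ge2^{-(1-\eps)T},\qquad j=1,\dots,b,
$$
then some product of $T$ elements of $\mathcal G$ takes a point of
$X_1\times\dots\times X_b$ into $Y_1\times\dots\times Y_b$.
\end{lem}

\proof
Choose $\gamma\in(0,1/2)$ with binary entropy at most $\eps/2$. Then a
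Hamming ball of radius $\gamma T$ in $\{0,1\}^T$ has at most
$2^{\eps T/2}$ points. Choose an integer $r$ so that
$\lambda=\lambda_0^r$ satisfies $\lambda^\gamma\le2^{-B-2}$. Let
$\Sigma$ be the list of all products of $r$ elements of $\Sigma_d$, and
put $k=k_0^r$. Let $\mathcal G$ consist of the $b$-tuples of elements of
$\Sigma$ which take \emph{at most two distinct values}.

Choose $g_{t,i}$, $1\le t\le T$, $i\in\{0,1\}$, independently and
uniformly from $\Sigma$. For $w\in\{0,1\}^T$ put
$g_w=g_{T,w_T}\cdots g_{1,w_1}$. Fix $j$ and write $X=X_j$, $Y=Y_j$,
$\xi=\mu(X)$, $\eta=\mu(Y)$. Note that
$\lambda^{\gamma T}/(\xi\eta)\le2^{-T}$. Let $z_w$ be uniform points of
$X$, independent of each other and of the $g_{t,i}$. Let $Z$ be the
number of those $w$ for which $g_wz_w\in Y$.

The averaging operator $P$ of $\Sigma$ has norm at most $\lambda$ on
functions of mean zero. Therefore
$$
\Pr(g_wz_w\in Y)\ge\eta-\lambda^T\sqrt{\eta/\xi}\ge\eta(1-2^{-T}).
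$$
Next let $w,w'$ differ in more than $\gamma T$ places. The pair
$(z_w,z_{w'})$ is uniform on $X\times X$. At a step with
$w_t\ne w_t'$ its transition operator is $P\otimes P$, which has norm at
most $\lambda$ on functions of mean zero. At the other steps the
operator is an average of measure-preserving maps. Hence
$$
\Pr(g_wz_w\in Y,\ g_{w'}z_{w'}\in Y)\le
\eta^2+\lambda^{\gamma T}\eta/\xi\le\eta^2(1+2^{-T}).
$$
Consequently
$$
\mathsf EZ\ge2^T\eta(1-2^{-T}),\qquad
\mathsf EZ^2\le4^T\eta^2(1+2^{-T})+2^{\eps T/2}\,\mathsf EZ .
$$
Since $2^T\eta\ge2^{\eps T}$, Chebyshev's inequality gives
$$
\Pr(Z=0)\le\frac{1+2^{-T}}{(1-2^{-T})^2}-1+
\frac{2^{-\eps T/2}}{1-2^{-T}} ,
$$
which is less than $1/b$ for $T\ge T_0(\eps,b)$. So there is one choice
of the $g_{t,i}$ for which each $j$ has a string $w(j)$ with
$g_{w(j)}X_j\cap Y_j\ne\emptyset$. The tuples $(g_{t,w_t(j)})_{j=1}^b$,
$t=1,\dots,T$, belong to $\mathcal G$ and give the required product.
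\qed

The third assertion replaces many generators by $M$ of them, with
almost no loss in the rate. It concerns the space
$H_1\oplus\dots\oplus H_m\oplus R$. Here the \emph{cells} $H_i$ are
copies of a finite-dimensional complex Hilbert space $H$, and $R$ is a
Euclidean space, possibly zero, with $\dim R\le\dim_{\bbR}H$. An
operator defined on some of the summands is extended by the identity to
the others.

\begin{lem}\label{encode}
Let $M\ge2$, $\eps>0$ and $K\ge K_0(M,\eps)$. There are numbers $h$ and
$C_1$, depending only on $M,\eps,K$, with the following property. Let
$m\ge h+3$, let $\mathcal G$ be a nonempty set of at most $K$ unitary
operators on $H$, and let $\mathcal Q\subset SU(H\oplus H)$ have at most
$2k_0$ elements. Then there are orthogonal operators
$A_0,\dots,A_{M-1}$ on $H_1\oplus\dots\oplus H_m\oplus R$ and indices
$c,o\le h$ such that:
\begin{itemize}
\item[\rm(i)] The inverses $A_a^{-1}$, the even permutations of the
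first $h+2$ cells, and the elements of $\mathcal Q$ applied to any two
of these cells are words of length at most $C_1$. For arbitrary cells
the same holds with a bound depending also on $m$, but not on $H$ or
$R$.
\item[\rm(ii)] The word $F=A_0A_1$ is the identity on $H_i$ for $i>h$,
and it maps a subspace of $H_c$ onto $R$.
\item[\rm(iii)] For any $g_1,\dots,g_T\in\mathcal G$ there is a word of
length at most $(1+\eps)T\log_MK$ which is the identity on $H_i$ for
$i>h$ and maps $H_o$ onto one of the first $h$ cells by the operator
$g_T\cdots g_1$.
\end{itemize}
\end{lem}

\proof
\emph{Step 1: a decoding graph.} For large $K$ there is a multiple $n$
of $M$ such that
$$
M^n>2n(n+1)^MK\ln M,\qquad n+4\le(1+\eps)\log_MK .
$$
Let $\Lambda\subset\bbZ_M^n$ be the set of strings containing each
letter $n/M$ times, so that $|\Lambda|\ge M^n/(n+1)^M$. There is a map
$g:\bbZ_M^n\to\mathcal G$ which takes all values on every translate
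$u+\Lambda$, since a random map fails with probability at most
$M^nKe^{-|\Lambda|/K}<1$.

Consider the directed graph with vertices
$(t,u)\in\bbZ_{n+4}\times\bbZ_M^n$ and the following edges. For
$0\le t<n$ and each letter $a$, an edge with the letter $a$ leads from
$(t,u)$ to $(t+1,u+ae_{t+1})$, where $e_1,\dots,e_n$ is the standard
basis. For $t=n,\dots,n+3$ a single edge leads from $(t,u)$ to
$(t+1,u)$; its letter is $0,0,1,1$ respectively. The edge leaving
$(n+3,u)$ carries the operator $g(u)$, and all other edges carry $I$.

The edges with the letter $a$ define an injective partial map $\pi_a$
of the vertices. Every closed walk contains the segment $0011$. So none
of the maps $\pi_a$ and $\pi_0\pi_1$ has a cycle.

\emph{Step 2: the matrices.} Number the vertices so that each maximal
path of $\pi_0$ occupies consecutive increasing integers, with an
unused integer between different paths. Put $f_1(v)=\pi_1(v)+1$, and
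$f_a=\pi_a$ for $a\ge2$. These partial maps are injective and have no
cycles: whenever $f_1(v)$ is a vertex, it equals $\pi_0\pi_1(v)$.

For $a\ge1$ let $F_a$ map $H_v$ to $H_{f_a(v)}$ by the operator carried
by the edge with the letter $a$ leaving $v$. Close each maximal path of
$f_a$ by mapping its last cell to its first one by the inverse of the
product of the operators along the path. On the cells of such a path,
the order of $F_a$ equals the number of these cells.

Add three kinds of direct summands to $F_1$, each on cells not used
before.
\begin{itemize}
\item An orthogonal involution exchanging $R$ with a subspace of a cell
$H_c$.
\item For each $q\in\mathcal Q$, write $q=ff'f^{-1}f'^{-1}$ with unitary
$f,f'$. This is possible because a diagonal unitary matrix of
determinant $1$ is the commutator of a diagonal unitary matrix and a
cyclic permutation matrix. For $f$ take two pairs of cells $\Pi,\Pi'$,
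and map $\Pi$ to $\Pi'$ by $f$ and $\Pi'$ to $\Pi$ by $f^{-1}$. Do the
same for $f'$ on four other cells.
\item A cyclic permutation $\zeta$ of $r$ consecutive cells, where
$r\ge3$ is a prime exceeding the orders of all the other summands of
all the $F_a$.
\end{itemize}
For a suitable $h=h(M,\eps,K)$, all the cells used can be given numbers
between $n+5$ and $h-n-4$. Let $S$ be the cyclic shift $H_i\to H_{i+1}$
of all $m$ cells, and put
$$
A_0=S,\qquad A_1=S^{-1}F_1,\qquad A_a=F_a\quad(a\ge2).
$$
Then $F=F_1$, and (ii) holds.

\emph{Step 3: proof of {\rm(iii)}.} If an edge with the letter $a$ leads
from $v$ to $v'$, then $A_a$ maps $H_v$ to $H_{v'}$ by the operator of
this edge. Reading a string $z\in\Lambda$ followed by $0011$ takes the
vertex $(0,u)$ to $(0,u+z)$ and applies $g(u+z)$. By the choice of $z$
this can be made any element of $\mathcal G$. The string just read has
equally many letters $0$ and $1$. So the corresponding word is a
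product of conjugates $S^{-i}F_aS^i$ with $|i|\le n+4$, and it is the
identity on the cells with numbers above $h$. Let $o$ be the number of
the vertex $(0,0)$, and concatenate $T$ such strings.

\emph{Step 4: proof of {\rm(i)}.} All $F_a$ satisfy $F_a^{r!}=I$. Hence
$F_a^{-1}$, $S^{-1}=A_1F^{-1}$ and $A_1^{-1}=F^{-1}S$ are words of length
bounded independently of $m$. Since $r$ is prime, $\zeta$ is a power of
$F$. In local numbering $\zeta=(1\ 2\ \dots\ r)$, and
$\zeta^{-1}S\zeta S^{-1}=(1\ \ r\ \ r+1)$. Conjugating by $\zeta^{-1}$
gives a cycle of the three consecutive cells $r-1,r,r+1$. Its conjugates
by powers of $S$ generate the even permutations of any interval of
cells. For the first $h+2$ cells only bounded powers of $S$ are needed.

Now put $\Pi''=H_{h+1}\oplus H_{h+2}$, and let $J$ exchange $\Pi$ with
$\Pi''$; this is an even permutation of cells. The operator $FJF^{-1}$
maps $\Pi''$ to $\Pi'$ by $f$, maps $\Pi'$ to $\Pi''$ by $f^{-1}$, and is
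the identity elsewhere. Following it by the exchange of $\Pi'$ and
$\Pi''$, we obtain $f$ on $\Pi''$ and $f^{-1}$ on $\Pi'$. In the same way
we obtain $f'$ on $\Pi''$ and $f'^{-1}$ on a pair of cells disjoint from
$\Pi'$. The commutator of these two words is $q$ on $\Pi''$ and the
identity elsewhere. Conjugation by an even permutation moves it to any
two cells.
\qed

We can now prove Theorem~\ref{steer}. It suffices to do so with $5\eps$
in place of $\eps$, for $\eps<1/5$.

\emph{Choice of the family.} Put $B=\eps^{-1}\log_2(4/\eps)$ and take $k$
from Lemma~\ref{tree}. Choose $b$ so large that $K=k^22^b$ satisfies
$K\ge K_0$ and $\log_2K\le(1+\eps)b$. Take $h$ and $C_1$ from
Lemma~\ref{encode}. The number $m\ge h+3$ will be chosen next, and $N$
after it. Put
$$
d=\lfloor N/(2mb)\rfloor,\qquad H=(\bbC^d)^b=\bbC^b\otimes\bbC^d ,
$$
and write $\bbR^N=H_1\oplus\dots\oplus H_m\oplus R$. Here
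$\dim R<2mb\le\dim_{\bbR}H$ for large $N$. The $b$ summands $\bbC^d$ of
a cell will be called its \emph{blocks}. Apply Lemma~\ref{encode} to the
set $\mathcal G$ of Lemma~\ref{tree} and to
$$
\mathcal Q=\Sigma_{2bd}\cup\{g\otimes I_d:g\in\Sigma_{2b}\}.
$$
Put $E=H_{h+1}$ and fix a unit vector $e\in E$.

Given $\rho$, write $\delta=\eps\rho$ and $\ell=\log_2(1/\rho)+\eps$.
Then $\ell\ge\eps$ and $\log_2(4/\delta)\le B\ell$.

\emph{Preparation of the vectors.} Perform the following exact
operations on $x$.
\begin{enumerate}
\item By a rotation of $H_{h+1}\oplus H_{h+2}$, make the component in
$E$ equal to $\alpha e$. This is possible since $\alpha\le|x_E|$.
\item By a rotation of $H_c\oplus H_{h+2}$, make the component in $H_c$
zero, and then apply $F$. By (ii), the component in $R$ is now zero.
\item By rotations of $H_i\oplus H_{h+2}$, $i=1,\dots,h$, make the
components in $H_1,\dots,H_h$ zero.
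\item Equalize the norms of the components in the $n_0=(m-h-1)b$ blocks
of $H_{h+2},\dots,H_m$. To do so, take a component $u$ with squared norm
above the mean and a component $v$ with squared norm below it. Replace
them by $u\cos t-v\sin t$ and $u\sin t+v\cos t$, with $t\in[0,\pi/2]$
chosen so that the first has exactly the mean squared norm. At most $mb$
such rotations are needed.
\end{enumerate}
The resulting vector $x^*$ vanishes in $H_1,\dots,H_h$ and $R$. It has
the component $\alpha e$ in $E$, and components
$\sqrt{(1-\alpha^2)/n_0}\;x_j$, $|x_j|=1$, in the remaining blocks.

Each of the $h+2$ rotations in items 1--3 only has to take one given
vector of $H\oplus H$ to another of the same length. By
Lemma~\ref{coarse}(a) and (i), words do this with error at most
$\delta/(2h+4)$ each. Since $bd\le N/m$, their total length, together
with $F$, is at most $C_2\ell N/m$, where $C_2$ \emph{does not depend on
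$m$}. Each rotation in item 4 belongs to $SU(2b)\otimes I_d$ on a pair
of cells. By Lemma~\ref{coarse}(b) and (i), these are approximated
within $\delta/(2mb)$ each by words of total length at most $C_3\ell$.
Here and below the constants $C_i$ do not depend on $N$, $\rho$,
$\alpha$, $\beta$, $x$, $y$.

All words are isometries, so the errors add. We obtain a word $U_x$ of
length at most $(C_2N/m+C_3)\ell$ with $|U_xx-x^*|\le\delta$. Define
$U_y$, $y^*$ and $y_j$ in the same way, using $\beta$.

\emph{Steering the blocks.} On the unit sphere of $\bbC^d$, let $X_j$ be
the ball of radius $\delta$ about $x_j$, and let $Y_j=C(y_j,\rho)$. By
(\ref{ball}) and (\ref{cap}), for large $d$,
$$
\mu(X_j)\ge2^{-2dB\ell},\qquad
\mu(Y_j)\ge\rho^{2d}/(4d)\ge2^{-2d\ell}.
$$
So Lemma~\ref{tree} applies to each of the cells $H_{h+2},\dots,H_m$
with $T=\lceil2d\ell/(1-\eps)\rceil$, which exceeds $T_0$ for large $N$.
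It gives points $\tilde x_j\in X_j$ and, for each of these cells, a
product of $T$ elements of $\mathcal G$ taking its points $\tilde x_j$
into the sets $Y_j$. Replace $x_j$ by $\tilde x_j$ in $x^*$. This gives
a unit vector $\tilde x$ with $|\tilde x-x^*|\le\delta$.

Treat these cells of $\tilde x$ one at a time. Move the content of the
cell to $H_o$, apply the word from (iii), and move the result back. The
two moves can be made even permutations by also exchanging two empty
cells. After each such round the components in $H_1,\dots,H_h$ and $R$
are again zero, and no other cell has changed. Since $2mbd\le N$, the
word $V$ so obtained has length at most
$$
m(1+\eps)T\log_MK+C_4\le
\frac{(1+\eps)^2}{1-\eps}\,\frac{N\ell}{\log_2M}+C_5 ,
$$
and $\langle V\tilde x,y^*\rangle$ is at least the right side of
(\ref{corr}).

\emph{Conclusion.} Put $L=U_y^{-1}VU_x$, $x'=U_x^{-1}\tilde x$ and
$y'=U_y^{-1}y^*$. Then (\ref{corr}) holds, $|x-x'|\le2\eps\rho$ and
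$|y-y'|\le\eps\rho$. By (i), $L$ is a word of length at most
$$
(1+4\eps)\frac{N\ell}{\log_2M}+C_5+(1+C_1)(C_2N/m+C_3)\ell .
$$
Recall that $\ell\ge\eps$ and that $C_1,C_2$ are independent of $m$.
Choosing first $m$ and then $N$ large, we make this at most
$$
(1+5\eps)N\ell/\log_2M\le(1+5\eps)N\log_M(1/\rho)+2\eps N .
$$
The theorem is proved. \qed

\subsection*{\normalsize Application to the overshooting measure}
We now determine how large $\sigma_p$ can be when the overshooting
measure is prescribed.

\begin{thrm}\label{trade}
Fix $M\ge2$, $\tau>0$ and $\kappa\ge1$, and put $s=\sqrt{1-M^{-2\tau}}$.
Let $N\to\infty$ and $p/N\to\tau$. Then the supremum of $\sigma_p$ over
the quadratically stable families of at most $M$ matrices with
$\chi=\kappa$ tends to
$$
\sigma=\min\{1/\kappa,\ s/\sqrt\kappa\}.
$$
If $\kappa\ge s^{-2}$, the same is true of the supremum over all stable
families of at most $M$ matrices with $\chi=\kappa$.
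\end{thrm}

For example, let $M=2$ and $p=N-1$. The estimate (\ref{kkp}) is then
asymptotically attained for every value $\chi\ge4/3$. For quadratically
stable pairs with $\sigma_p>3/4$, it is superseded by the exact bound
$\chi\le3/(4\sigma_p^2)+o(1)$.

\medskip
\proof
The upper bounds follow from (\ref{kkp}) and (\ref{up2}), because
$\sigma=1/\kappa$ when $\kappa\ge s^{-2}$. It remains to construct the
families.

Write $\bar t=\sqrt{1-t^2}$ and $q(t)=\sqrt{\kappa t^2+\bar t^{\,2}}$.
We first check that for any $a,b\in[0,1]$ there are $\alpha\in[0,a]$ and
$\beta\in[0,b]$ with
\begin{equation}\label{elem}
\alpha\beta+s\bar\alpha\bar\beta\ge\sigma q(a)q(b).
\end{equation}
By symmetry assume $a\ge b$, and take $\beta=b$. Put
$G=\sqrt{b^2+s^2\bar b^2}$ and $\alpha_*=b/G\in[b,1]$. At
$\alpha=\alpha_*$ the left side of (\ref{elem}) equals $G$. Since
$\sigma\kappa\le1$ and $\sigma^2\kappa\le s^2$, we have
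$G\ge\sigma\sqrt\kappa\,q(b)$. As $q\le\sqrt\kappa$, this settles the
case $a\ge\alpha_*$. If $a<\alpha_*$, consider the convex cone
$$
\{(u,v):\ bu+s\bar bv\ge\sigma q(b)\sqrt{\kappa u^2+v^2}\}.
$$
We have just seen that it contains $(\alpha_*,\bar\alpha_*)$. It
contains $(b,\bar b)$ because $\sigma\kappa\le1$ and $\sigma\le s$.
Hence it contains the intermediate point $(a,\bar a)$, and we can take
$\alpha=a$.

Now take $\class$ and $E$ from Theorem~\ref{steer}, with $\eps\to0$
sufficiently slowly as $N\to\infty$. The number $\rho$ in (\ref{rho})
tends to $M^{-\tau}$. By (\ref{corr}) and (\ref{elem}), uniformly in
unit vectors $x,y$,
\begin{equation}\label{weighted}
\max_{L\in\class_p}\langle Lx,y\rangle\ge
\sigma\,q(|x_E|)\,q(|y_E|)-o(1).
\end{equation}
Choose orthonormal vectors $e_1,e_2\in E$. Let $W$ multiply $e_1$ by
$\kappa^{1/2}$ and $e_2$ by $\kappa^{-1/2}$, and be the identity on
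their orthogonal complement. The family $\mathfrak B=W^{-1}\class W$ is
quadratically stable, and $\chi(\mathfrak B)\le\kappa$. Letting
$\rho\to0$ in Theorem~\ref{steer}, with $N$ fixed, gives words $L$ with
$Le_1$ arbitrarily close to $e_2$. Then $W^{-1}LWe_1$ is arbitrarily
close to $\kappa e_2$, so $\chi(\mathfrak B)=\kappa$. Finally,
$$
\sigma_p(\mathfrak B)=\min_{|x|=|y|=1}\ \max_{L\in\class_p}
\frac{|\langle Lx,y\rangle|}{|W^{-1}x|\,|Wy|},
$$
where $|W^{-1}x|\le q(|x_E|)$ and $|Wy|\le q(|y_E|)$. Since $q\ge1$,
(\ref{weighted}) yields $\sigma_p(\mathfrak B)\ge\sigma-o(1)$.
\qed

\section*{\centering\normalsize
FAMILIES WITHOUT A QUADRATIC LYAPUNOV FUNCTION}
Inequality (\ref{up1}) and Corollary~\ref{limit} concern all stable
families. In particular, a family violating (\ref{up1}) is unstable, and
the threshold in this test is asymptotically exact. In (\ref{up2}), by
contrast, the assumption of quadratic stability cannot simply be
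omitted.

\begin{ex}
Let $N$ be a power of $2$, let $e_1,\dots,e_N$ be the coordinate vectors,
and let $h_1,\dots,h_N$ be an orthonormal basis with entries
$\pm N^{-1/2}$. Consider the $M=N^2$ matrices $\sqrt N\,h_ie_j^T$. Up to
sign, a product of two of them is again one of them, so the family is
stable and $\chi=\sqrt N$. For unit vectors $x,y$ there are $i,j$ with
$|\langle x,e_j\rangle|\ge N^{-1/2}$ and
$|\langle y,h_i\rangle|\ge N^{-1/2}$. Hence $\sigma_1\ge N^{-1/2}$ and
$\chi\sigma_1^2\ge N^{-1/2}$, whereas for $p=1$ the right side of
{\rm(\ref{up2})} is $O(N^{-1}\log N)$.
\end{ex}

In this example $M$ grows with $N$. For fixed $M$ and $p/N\to\tau$, it
remains open whether Theorem~\ref{trade} extends to all stable families
in the range $1<\kappa<s^{-2}$.

\renewcommand{\refname}{\centering\normalsize REFERENCES}
\end{document}
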